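\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Simple Lower Bound for Replicable Realizable PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Larsen, Mathiasen, Pabbaraju and Svendsen proved that replicable
realizable PAC learning of a finite class $\cH$ can require nearly
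$(\log|\cH|)^{3/2}/\eps$ samples. We give a short and elementary proof. Its main
step is that subtracting the learner's usual output from the parameter of the data
distribution is an injective map. This yields the optimal bound
$\Omega((\log|\cH|)^2/(\eps\rho^2))$, first obtained by Zhang, with no spectral
analysis, volume estimate or expansion argument. A second, independent proof
recovers the exponent $3/2$ under the uniform distribution using the
Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}
An experimental finding is more convincing when someone else can obtain it from
fresh data. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} turned this principle
into a requirement on algorithms: two runs that share their random seed, but
receive independent samples, should usually return identical outputs. Such
algorithms are called \emph{replicable}.

We study the cost of this requirement in realizable PAC learning~\cite{Valiant}.
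Let $\cX$ be a finite domain and let $\cH\subseteq\{-1,1\}^{\cX}$. The learner sees
$n$ independent points from a distribution $\cD$, labeled by a target
$h^\star\in\cH$. It may return any function $f:\cX\to\{-1,1\}$, whose error is
$\er(f)=\Pr_{x\sim\cD}[f(x)\ne h^\star(x)]$.

\begin{definition}[Replicable learner]
An algorithm $\cA$ using $n$ samples is an \emph{$(\eps,\delta,\rho)$-learner for
$\cH$ under $\cD$} if, for every target $h^\star\in\cH$,
\[
 \Pr_{S,r}[\er(\cA(S;r))>\eps]\le\delta
 \qquad\text{and}\qquad
 \Pr_{S,S',r}[\cA(S;r)\ne\cA(S';r)]\le\rho .
\]
Here the labeled samples $S,S'$ of size $n$ and the seed $r$ are independent. If
this holds under every $\cD$, we call $\cA$ an \emph{$(\eps,\delta,\rho)$-learner
for $\cH$}.
\end{definition}

Without replicability, $O(\log(|\cH|/\delta)/\eps)$ samples suffice. The main
theorem of Larsen, Mathiasen, Pabbaraju and Svendsen~\cite[Theorem~1.1]{LMPS} shows
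that replicability costs more. For all $d\ge10^{11}$ and
$\eps,\delta,\rho\le10^{-4}$, it gives a class of VC dimension $d$ for which every
$(\eps,\delta,\rho)$-learner uses
\begin{equation}\label{eq:lmps}
 n=\widetilde\Omega\left(\frac{(\log|\cH|)^{3/2}}{\eps}\right)
\end{equation}
samples, up to factors logarithmic in $\log|\cH|$ and $1/\eps$. Zhang~\cite{Zhang}
later showed that the worst-case sample complexity is
$\Theta\big(((\log|\cH|)^2/\rho^2+\log(1/\delta))/\eps\big)$, and that $3/2$ is the
correct exponent when the learner knows $\cD$.

\subsection{Main Results}
Our main contribution is a simple proof of the following theorem. Up to the
constant, its statement is due to Zhang~\cite[Theorem~3.2]{Zhang}.

\begin{restatable}[Lower Bound]{theorem}{mainthm}\label{thm:main}
For every integer $d\ge1$ there is a class $\cH$ of size $2^d$ and VC dimension $d$
such that, for all positive $\eps\le1/16$ and $\delta,\rho\le10^{-3}$, every
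$(\eps,\delta,\rho)$-learner for $\cH$ has sample size
\[
 n\ge\frac1\eps\left(\frac{d}{2500\rho}\right)^2 .
\]
\end{restatable}

For $\rho\le10^{-4}$ this gives $n\ge d^2/\eps\ge(\log|\cH|)^{3/2}/\eps$. Hence
Theorem~\ref{thm:main} implies \eqref{eq:lmps} over its whole parameter range, with
no logarithmic loss.

The proof in~\cite{LMPS} gives slightly more than its theorem states, since the
hard distribution is uniform and may be revealed to the learner. This also has a
short proof.

\begin{restatable}[Lower Bound for the Uniform Distribution]{theorem}{unifthm}\label{thm:unif}
For every integer $d\ge1$ and all positive $\eps,\delta,\rho\le1/40$, there is a
class $\cH$ of size $(2\lceil\sqrt d\,\rceil)^d$ and VC dimension $d$ such that
every $(\eps,\delta,\rho)$-learner for $\cH$ under the uniform distribution has
sample size
\[
 n\ge\frac{d^{3/2}}{40\eps}.
\]
\end{restatable}

Here $d=\Omega(\log|\cH|/\log\log|\cH|)$, so Theorem~\ref{thm:unif} also implies
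\eqref{eq:lmps}, with one distribution serving for all algorithms. Neither proof
relies on the other.

\paragraph{Open Problems.}
For known $\cD$, the exact worst-case sample complexity is left open
in~\cite{Zhang} for an intermediate range of $|\cH|$ and $\rho$. Our proof of
Lemma~\ref{lem:edges} applies to any class under the uniform distribution, and it
would be interesting to know whether another class makes better use of it.

\subsection{Further Related Work}
The proof in~\cite{LMPS} couples a sample with a random step in a Cayley graph and
then shows that small sets in the graph expand. The latter step uses the spectrum
of the graph, high moments, ranks of random matrices and a Littlewood--Offord
inequality.

The closest work to ours is that of Zhang~\cite{Zhang}. From it we take the class
in Theorem~\ref{thm:main}, the idea of giving each point a mass quadratic in a
signed parameter, and the resulting separation between parameters with different
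likely outputs. Zhang takes the parameters from a Euclidean ball, estimates the
volume of the region on which an output can be accurate, and expands the cells of
likely outputs to find uncovered volume. Our new step, the injection in
Lemma~\ref{lem:shift}, removes both the volume estimate and the expansion argument.
For known $\cD$, Zhang obtains sharp bounds for products of thresholds by comparing
a posterior kernel with a Neumann resolvent and then with Gaussian noise, and using
Borell's inequality. Theorem~\ref{thm:unif} uses essentially the same class, but
replaces these tools by a variance computation.

Fixing the seed and studying likely outputs goes back to~\cite{ILPS}. Hopkins et
al.~\cite{HIKLY} connect this approach to isoperimetry. Our injection is in the
spirit of packing arguments in differential privacy~\cite{HT}. Correlating the
output with the hidden parameter is the idea behind fingerprinting, which Bun et
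al.~\cite{BGH} apply to replicable agnostic learning. Feldman, Lyu and
Talwar~\cite{FLT} derive lower bounds for replicable estimation from strong data
processing inequalities. Finally, the path counting in Section~\ref{sec:unif} is
the standard method for proving Poincar\'e inequalities~\cite{DS}.

\subsection{Notation}
We write $[m]=\{0,\dots,m-1\}$, and logarithms are natural. For distributions $P,Q$
on a finite set, $\TV(P,Q)$ is the largest difference between the probabilities
they give to an event. We use the standard Hellinger bound
\begin{equation}\label{eq:hell}
 \TV(P^n,Q^n)^2\le n\sum_z\left(\sqrt{P(z)}-\sqrt{Q(z)}\right)^2,
\end{equation}
whose short proof is included in Appendix~\ref{sec:deferred}.

\section{Technical Overview}
\subsection{Lower Bound}
We index the data distributions by $u\in\Z^d$. The sign of $u_a$ is the label of
point $a$, and $|u_a|$ determines its mass, which stops growing at
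$|u_a|=k\approx\sqrt{\eps n}$. A classifier is a vector in $\{-1,1\}^d$, so it can
be subtracted from $u$.

\paragraph{Step 1.}
Fix the seed. Replicability says that a typical $u$ has an output $f_u$ of
probability at least $3/4$. Accuracy says that $f_u$ agrees with most signs of $u$.
Thus $u-f_u$ is closer to the origin than $u$, by $\Omega(d)$ in the $\ell_1$ norm.

\paragraph{Step 2.}
The choice of $k$ ensures that $n$ samples hardly notice a change of $\pm1$ in
every coordinate. So $f_u$ is still the majority output at $u-f_u$. We can
therefore recover $f_u$, and then $u$, from $u-f_u$.

\paragraph{Step 3.}
Give $u$ probability proportional to $\exp(-\|u\|_1/(10k))$. The map
$u\mapsto u-f_u$ is defined on mass $1-O(\rho)$, and on average it multiplies mass
by $1+\Omega(d/k)$. It is injective, and its image has mass at most $1$. Hence
$d/k=O(\rho)$, which is the theorem.

\subsection{Uniform Distribution}
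Here the targets form a $d$-dimensional grid in which neighbors differ on a single
point. As in~\cite{LMPS}, we use that the learner cannot tell neighbors apart when
the sample misses this point. We view the output distribution at each target as a
vector. The events of missing different points are nearly orthogonal, so a form of
Bessel's inequality shows that grid edges have mean squared length $O(\rho/d)$. On
the other hand, accuracy forces targets $k$ steps apart to be at constant distance.
Thus $k^2\rho/d=\Omega(1)$, which fails for $k\approx\sqrt d$ and small $\rho$.

\section{Proof of the Lower Bound}\label{sec:main}
This section proves our main theorem.
\mainthm*

Let $\cX=[d]\cup\{\bot\}$, and let $\cH$ consist of all $h:\cX\to\{-1,1\}$ with
$h(\bot)=1$. This class has size $2^d$ and VC dimension $d$. Let $\cA$ be an
$(\eps,\delta,\rho)$-learner for $\cH$ using $n$ samples. Resetting its output at
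$\bot$ to $1$ harms neither guarantee, so we regard its outputs as vectors in
$\{-1,1\}^d$. Put
\[
 k=\lfloor16\sqrt{\eps n}\rfloor+1 .
\]
For $u\in\Z^d$, define a distribution $P_u$ on labeled points as follows. The point
$a\in[d]$ has mass
\[
 \frac{8\eps}{d}\left(\min\left\{\frac{|u_a|}{k},1\right\}\right)^2
\]
and is labeled by the sign of $u_a$. (If $u_a=0$, it never appears.) The remaining
mass, which is at least $1-8\eps\ge1/2$, goes to $\bot$ with label $1$. Every $P_u$
is realizable by $\cH$.

\begin{definition}[Stable parameter]
Given a seed $r$, we call $u\in\Z^d$ \emph{stable} if some $f\in\{-1,1\}^d$
satisfies $\Pr_{S\sim P_u^n}[\cA(S;r)=f]\ge3/4$. We denote this unique $f$ by
$f_u$, leaving $r$ implicit.
\end{definition}

\begin{lemma}[Shifting]\label{lem:shift}
For every seed $r$, the map $u\mapsto u-f_u$ is injective on the stable parameters.
\end{lemma}

Let $\lambda=1/(10k)$, and let $\pi$ be the probability distribution on $\Z^d$ with
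$\pi(u)\propto e^{-\lambda\|u\|_1}$. For $f\in\{-1,1\}^d$, let $w(u,f)$ count the
coordinates $a$ with $f(a)u_a\le0$. Subtracting $f$ from $u$ raises $|u_a|$ by one
in these coordinates and lowers it by one in all others. Therefore
\begin{equation}\label{eq:gain}
 \pi(u-f)=\pi(u)\,e^{\lambda(d-2w(u,f))}
 \ge\pi(u)\big(1+\lambda d-2\lambda w(u,f)\big).
\end{equation}
Now draw $u\sim\pi$ independently of $r$. Let $W=w(u,f_u)$ if $u$ is stable, and
let $W=0$ otherwise.

\begin{lemma}[Typical parameters]\label{lem:typical}
We have $\Pr_{u,r}[u\text{ is stable}]\ge1-4\rho$ and $\E_{u,r}[W]\le d/3$.
\end{lemma}

We first deduce the theorem and then prove the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:shift}, every seed satisfies
$\sum_{u\text{ stable}}\pi(u-f_u)\le1$. Apply \eqref{eq:gain} to each term, average
over $r$, and use Lemma~\ref{lem:typical}:
\[
 1\ge(1+\lambda d)\Pr[u\text{ is stable}]-2\lambda\E[W]
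 \ge(1+\lambda d)(1-4\rho)-\tfrac23\lambda d .
\]
Thus $4\rho\ge(\frac13-4\rho)\lambda d\ge0.3\lambda d$, that is,
$k\ge0.0075\,d/\rho$. Since $d/\rho\ge1000$, we obtain
$16\sqrt{\eps n}\ge k-1\ge0.0065\,d/\rho$, and so $\sqrt{\eps n}\ge d/(2500\rho)$.
\end{proof}

\subsection{The Shift Is Injective}
\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $u$ be stable and let $v=u-f_u$. We bound the sum in \eqref{eq:hell} for $P_u$
and $P_v$. The integers $u_a$ and $v_a$ differ by one, so $a$ cannot appear with
opposite labels under $P_u$ and $P_v$. The square roots of its two masses differ by
at most $\sqrt{8\eps/d}/k$. Hence the points of $[d]$ contribute at most
$8\eps/k^2$ in total. The two masses of each $a$ differ by at most $16\eps/(dk)$,
so the masses $s,t\ge1/2$ of $\bot$ differ by at most $16\eps/k$. Hence $\bot$
contributes
\[
 (\sqrt s-\sqrt t)^2\le\frac{(s-t)^2}{2}\le\frac{128\eps^2}{k^2}
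 \le\frac{8\eps}{k^2}.
\]
By \eqref{eq:hell}, $\TV(P_u^n,P_v^n)\le4\sqrt{\eps n}/k<1/4$.

It follows that $\cA(\,\cdot\,;r)$ outputs $f_u$ with probability greater than
$1/2$ under $P_v^n$. At most one output can have this property. So $v$ determines
$f_u$, and with it $u=v+f_u$.
\end{proof}

\subsection{Typical Parameters}
\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Given $u$ and $r$, two runs on independent samples agree with probability at most
that of the likeliest output. If $u$ is not stable, they therefore disagree with
probability at least $1/4$. Replicability gives
$\Pr[u\text{ is not stable}]\le4\rho$.

For the second claim, summing a geometric series gives
\[
 \Pr[|u_a|\ge k]=\frac{2e^{-\lambda k}}{1+e^{-\lambda}}\ge e^{-1/10}\ge\frac9{10}.
\]
So in expectation at most $d/10$ coordinates have $|u_a|<k$. Each of the others has
mass $8\eps/d$, and an output with error at most $\eps$ mislabels at most $d/8$ of
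them. With $S\sim P_u^n$, we get
\[
 \E\big[w(u,\cA(S;r))\big]\le\frac d{10}+\frac d8+\delta d\le\frac d4 .
\]
Given $r$ and a stable $u$, the output is $f_u$ with probability at least $3/4$.
The left side is therefore at least $\frac34\E[W]$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and hence of \eqref{eq:lmps}.

\section{Proof of the Lower Bound for the Uniform Distribution}\label{sec:unif}
We turn to the version in which the learner knows the distribution.
\unifthm*

Put $k=\lceil\sqrt d\,\rceil$ and $m=\lfloor k/(10\eps)\rfloor$, so that
$m\ge k/(20\eps)\ge2k$. Let $\cX=[d]\times[m]$, viewed as $d$ rows. The class $\cH$
has one hypothesis for each $u\in[2k]^d$, with $h_u(a,b)=1$ exactly when $b<u_a$.
It shatters the $d$ points $(a,0)$ and shatters no two points of one row, so its VC
dimension is $d$. Since $|\cX|/2\ge dk/(40\eps)$, it suffices to rule out a learner
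$\cA$ with $n\le|\cX|/2$. Suppose that one exists.

Let $T$ be a sequence of $n$ independent uniform points of $\cX$, and define
\[
 p_u(r,f)=\Pr_T[\cA(T,h_u(T);r)=f],\qquad
 \langle p,q\rangle=\E_r\sum_f p(r,f)q(r,f),\qquad \|p\|^2=\langle p,p\rangle .
\]
Then $\langle p_u,p_v\rangle$ is the probability that two runs with a shared seed
agree, when their independent samples are labeled by $h_u$ and $h_v$. In
particular, $\|p_u\|^2\ge1-\rho$.

Consider unordered pairs $\{u,v\}$ that differ in exactly one coordinate. We call
such a pair an \emph{edge} if the difference is $\pm1$, and a \emph{far pair} if it
is $\pm k$.

\begin{lemma}[Edges are short]\label{lem:edges}
The sum of $\|p_u-p_v\|^2$ over all edges is at most $4\rho|\cH|$.
\end{lemma}

\begin{lemma}[Far pairs are long]\label{lem:far}
The average of $\|p_u-p_v\|^2$ over all far pairs is at least $1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
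There are $d|\cH|/2$ far pairs. Each is joined by a straight path of $k$ edges, and
each edge lies on at most $k$ such paths. The triangle and Cauchy--Schwarz
inequalities give
\[
 \frac{d|\cH|}2\le\sum_{\text{far pairs}}\|p_u-p_v\|^2
 \le k^2\sum_{\text{edges}}\|p_u-p_v\|^2\le4\rho k^2|\cH| .
\]
As $k^2\le4d$, this forces $\rho\ge1/32$, a contradiction.
\end{proof}

\subsection{Edges Are Short}
\begin{proof}[Proof of Lemma~\ref{lem:edges}]
We first show that every real function $F$ of $T$ satisfies
\begin{equation}\label{eq:bessel}
 \sum_{x\in\cX}\big(\E[F\mid x\notin T]-\E[F]\big)^2\le2\Var(F).
\end{equation}
Let $I_x$ be the indicator of $x\notin T$. Its mean is
$\beta=(1-1/|\cX|)^n\ge1/2$. For $x\ne y$, the mean of $I_xI_y$ is
$\gamma=(1-2/|\cX|)^n\in[0,\beta^2]$. Set $c_x=\Cov(F,I_x)$ and $L=\sum_xc_xI_x$.
Then
\[
 \Var(L)=(\beta-\gamma)\sum_xc_x^2-(\beta^2-\gamma)\Big(\sum_xc_x\Big)^2
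 \le\beta\sum_xc_x^2 .
\]
Since $\sum_xc_x^2=\Cov(F,L)\le\sqrt{\Var(F)\Var(L)}$, we get
$\sum_xc_x^2\le\beta\Var(F)$. The left side of \eqref{eq:bessel} equals
$\beta^{-2}\sum_xc_x^2$, which proves \eqref{eq:bessel}.

Define $p_u^x$ in the same way as $p_u$, but conditioned on $x\notin T$. Apply
\eqref{eq:bessel} to the indicator of $\cA(T,h_u(T);r)=f$, sum over $f$ and average
over $r$:
\begin{equation}\label{eq:local}
 \sum_x\|p_u^x-p_u\|^2\le2\,\E_r\sum_fp_u(r,f)\big(1-p_u(r,f)\big)
 =2(1-\|p_u\|^2)\le2\rho .
\end{equation}
If $\{u,v\}$ is an edge, then $h_u$ and $h_v$ differ at a single point $x$. Hence
$p_u^x=p_v^x$, and
\[
 \|p_u-p_v\|^2\le2\|p_u^x-p_u\|^2+2\|p_v^x-p_v\|^2 .
\]
Each pair $(u,x)$ arises from at most one edge. Summing over the edges and using
\eqref{eq:local} proves the lemma.
\end{proof}

\subsection{Far Pairs Are Long}
\begin{proof}[Proof of Lemma~\ref{lem:far}]
Choose $u\in[2k]^d$ and $a\in[d]$ uniformly and independently. Obtain $v$ from $u$
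by adding $k$ to $u_a$ modulo $2k$. Then $\{u,v\}$ is a uniform far pair, and
$(v,a)$ has the same distribution as $(u,a)$.

An output with error at most $\eps$ makes at most $\eps dm\le dk/10$ mistakes, so
at most $d/5$ rows contain $k/2$ or more of them. Since $a$ is independent of the
run with target $h_u$, that run makes $k/2$ or more mistakes in row $a$ with
probability at most $1/5+\delta$. The same holds for $h_v$. The two targets differ
on $k$ points of row $a$, so one of these events occurs whenever the two runs
agree. Thus $\E\langle p_u,p_v\rangle\le2/5+2\delta$, and
\[
 \E\|p_u-p_v\|^2\ge2(1-\rho)-2(2/5+2\delta)\ge1.\qedhere
\]
\end{proof}

\appendix
\section{Deferred Proofs}\label{sec:deferred}
\begin{proof}[Proof of \eqref{eq:hell}]
Write $\Delta(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2=2-2\sum_z\sqrt{P(z)Q(z)}$. By
Cauchy--Schwarz,
\[
 \TV(P,Q)=\frac12\sum_z\left|\sqrt{P(z)}-\sqrt{Q(z)}\right|
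 \left(\sqrt{P(z)}+\sqrt{Q(z)}\right)\le\sqrt{\Delta(P,Q)}.
\]
Apply this to $P^n$ and $Q^n$. The sum $\sum_z\sqrt{P(z)Q(z)}$ is multiplicative
under products, so $\Delta(P^n,Q^n)=2-2(1-\Delta(P,Q)/2)^n\le n\Delta(P,Q)$.
\end{proof}

\end{document}
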